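# The Step Complexity of Generator Matching: Tight Bounds for Arbitrary Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generator Matching allows any probability path, Markov process and Bregman loss. We ask whether some choice guarantees fast sampling. For networks with polynomially bounded black-box access to the data distribution, the answer is no. We construct a distribution on $d$ bits, with a polynomial-size autoregressive model, on which every design needs $\Omega(d/\log^2 d)$ sequential rounds of network evaluations. With fewer rounds, every network has an efficient twin that attains essentially the same loss but generates samples that are wrong in a constant fraction of coordinates. The result covers minibatch couplings, all bounded losses and all parallel samplers. We also show that if the probability path receives $s$ bits of advice from the autoregressive model per training batch, the optimal number of rounds at polynomial budget is $\Theta\big(1+d/((s+\log d)\log d)\big)$.

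## 1 Introduction

Autoregressive models produce one token per network evaluation. Diffusion and flow models update all coordinates at once, which raises the hope of far fewer steps. Generator Matching (GM; Holderrieth et al., 2025) places these models in one design space. A designer fixes a conditional probability path, chooses a Markov process that follows it, and regresses a network on the generator of that process. Flows, diffusions, jumps and their superpositions are all allowed, on any state space.

Most of this space is unexplored, so a much faster model could be hiding in it. Known lower bounds do not exclude this, because they fix the corruption to be Gaussian noise or masking (Section 6). Xun and Price (2026) name the extension to other primitives as an open direction.

In this work, we treat all corruptions at once. We let the network call an exact autoregressive model of the data polynomially many times per evaluation. Such a network can generate a perfect sample in one evaluation. The question is whether a training loss can force it to do so. Our contributions are:

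1. **A near-linear lower bound.** In the worst case, no path, process, loss or sampler improves on autoregression by more than logarithmic factors (Theorem 1).
2. **Twin networks.** We give an efficient transformation of any network that preserves its loss and limits the progress of a sampler (Algorithm 1).
3. **A tight trade-off.** We determine, up to constants, how the number of rounds falls as the path is allowed to adapt to the data distribution (Theorem 2 and Corollary 1).

## 2 Generative Modeling via Regression

Logarithms are to base 2, $\operatorname{dist}$ is Hamming distance, and all maps are measurable. One integer $A\ge d$, the **budget**, bounds all resources. The main case is $A=d^{O(1)}$.

**Teachers.** An autoregressive model, or *teacher*, is a function $\pi$ from bit strings of length less than $d$ to $[0,1]$. It defines a data distribution $p_\pi$ on $\{0,1\}^d$: after a prefix $v$, the next bit is 1 with probability $\pi(v)$. Like a neural model, $\pi$ is defined on all prefixes, including those of probability zero.

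**Networks.** A *network* is a deterministic algorithm that maps an input $x$ to an output and may call $\pi$. Its input and output spaces are arbitrary, and computation between calls is unrestricted.

> **Rule 1.** A network of budget $A$ has a description of at most $A$ bits. It makes at most $A$ calls, whatever the input and the teacher.

Fix any description language. Descriptions may be chosen after $\pi$, so they can hold trained weights and tuned schedules. The lower bound uses only that there are fewer than $2^{A+1}$ descriptions. The upper bound uses short explicit programs, which we assume the language can express.

**Tasks.** A *task* draws a batch $Z=(z^1,\dots,z^m)$ of independent samples from $p_\pi$ and an independent random seed $\rho$. Write $\pi[Z]$ for the values of $\pi$ on all proper prefixes of strings in $Z$. The task forms a hint, forms an input, and scores the output:

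$$c=C(Z,\rho,\pi[Z])\in\{0,1\}^s,\qquad x=K(Z,\rho,c),\qquad L(f)=\mathbb E\,\ell\big(f(x);Z,\rho,\pi[Z]\big).$$

The maps $C$, $K$ and $\ell$ are arbitrary, except that $\ell$ takes values in $[0,1]$.

> **Rule 2.** A task of budget $A$ has a description of at most $A$ bits and batch size $m\le A$. The input depends on the teacher only through the batch and the $s$ hint bits.

Conditional Generator Matching has $s=0$ and ignores $\pi[Z]$. Its seed contains the time and the noise. Its input is $(t,x_t)$ with $x_t\sim p_t(\cdot|z)$, and its loss is a Bregman divergence to the conditional generator. Taking $m>1$ covers minibatch couplings (Pooladian et al., 2023). Letting $\ell$ use $\pi[Z]$ covers distillation from soft labels on the training data.

**Samplers.** A *sampler* is a randomized algorithm that evaluates a trained network and returns a string $\hat z\in\{0,1\}^d$. It need not simulate any particular process.

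> **Rule 3.** An $N$-round sampler of budget $A$ has a description of at most $A$ bits. In each round it evaluates the network on up to $A$ inputs in parallel. It has no other access to $\pi$.

## 3 A Lower Bound for All Markov Processes

**Theorem 1 (Twin networks).** *Let $A\ge d\ge2$, $s\ge0$ and $N$ be integers with*
$$1\le N\le \frac{d}{400\,(s+\log A)\log A}.$$
*There is a teacher $\pi$, computed by a circuit of size $A^{O(1)}$, with the following property. For every task with $s$ hint bits, every $N$-round sampler and every network $g$, all of budget $A$, there is a network $f$ such that:*

1. ***Size.*** *$f$ runs $g$ at most $A^6$ times and uses $A^{O(1)}$ additional time and stored bits.*
2. ***Loss.*** *$L(f)\le L(g)+1/A$.*
3. ***Samples.*** *Let $\hat z$ be the output of the sampler using $f$. Under every coupling of $\hat z$ with $z\sim p_\pi$,*
$$\mathbb P[\operatorname{dist}(\hat z,z)\le d/100]\le 1/A.$$

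Thus no loss value attainable within the budget certifies that a fast sampler works. The proof is in Appendix A. We describe the construction here.

**The data distribution.** Set
$$b=\lceil20\log A\rceil,\quad q=2^b,\quad T=\lfloor d/b\rfloor,\quad w=s+\lceil7\log A\rceil,\quad R=A^3.$$
A data point consists of $T$ *letters* of $b$ bits each, followed by zeros. A *node* is a word of $j$ letters with $1\le j\le T-1$. Its *depth* is $j$, and its *branch* is its first letter.

Each node $u$ has a random label $\omega(u)$. With probability $1/2$ the label is $*$ and the node is *free*. Otherwise the label is a uniform letter and the node is *forced*.

The teacher draws the first letter uniformly. After a free node it draws a uniform letter, and after a forced node $u$ it writes $\omega(u)$. In terms of bits, $\pi$ equals $1/2$ within the first letter and within a letter following a free node. Within a letter following a forced node $u$, it equals the corresponding bit of $\omega(u)$.

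A call $\pi(v)$ *visits* every node that is a prefix of $v$. Its answer depends at most on the label of the deepest node visited.

**The twin.** The twin stores a set $J$ of branches and a list $\xi$ of fake labelings, one for each run in Algorithm 1.

An *$h$-run* executes $g(x)$ with true labels at depths at most $h$ and in the branches of $J$. It uses its fake labeling everywhere else. Its *replay at $u$* is the execution on the same labeling, except that the label of $u$ is replaced by $*$.

The run *confirms* $u$ if all of the following hold:

- The branch of $u$ is outside $J$, and its depth lies in $(h-w,h]$.
- The run visits $u$, and $u$ is forced.
- The replay at $u$ visits the child $u\,\omega(u)$.

A confirmation shows that $g$ can find a forced letter without being told it.

> **Algorithm 1: the twin $f_{J,\xi}(x)$**
>
> 1. For $h=w,w+1,\dots,T-2$, perform $R$ test $h$-runs. If none confirms a node, set $h^*=h$ and leave the loop.
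> 2. If every level has a confirmation, set $h^*=T-1$.
> 3. Perform one further $h^*$-run and return its output.

**Why the twin works.** The corruption sees a training string but does not know which of its letters were forced. Suppose $g$ follows that string for $w$ letters. It must recover the free letters with the help of its input. Since the input was made without knowing which letters are free, $g$ almost certainly can recover a forced letter too. Confirmations therefore continue for as long as $g$ follows the data. The remaining labels that $g$ reads can be faked without changing its loss.

A sampler, in contrast, cannot put into $x$ a forced letter that it has not yet learned. Each round therefore exposes at most $w$ new levels of the tree.

## 4 A Matching Sampler

Block autoregression produces about $\log A$ bits per round by evaluating all short continuations in parallel. It needs only a next-bit network trained with squared error. Theorem 1 is therefore within one logarithmic factor of optimal even for losses that ignore the teacher. For the full class of tasks, it is optimal up to a constant.

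**Theorem 2 (Matching upper bound).** *Let $A\ge(12d)^{40}$ and $s\ge0$. There are a task with $s$ hint bits, a network $g$ and a sampler with*
$$O\Big(1+\frac{d}{(s+\log A)\log A}\Big)$$
*rounds, all of budget $A$, with the following property. For every teacher $\pi$ and every network $f$ with $L(f)\le L(g)+1/A$, the output law of the sampler using $f$ is within total variation distance $A^{-1/40}$ of $p_\pi$.*

The proof is in Appendix B. The corruption hashes successive prefixes of a block at a rate that tracks their surprisal. An accuracy of $O(\log A)$ bits suffices for efficient decoding. Each bit of information about the rate then serves $\Theta(\log A)$ bits of data. The hint supplies $s$ such bits, and another $\Theta(\log A)$ can be guessed.

Say that a task and a sampler *guarantee* $\pi$ if some network $g$ of budget $A$ has the following property: every $f$ with $L(f)\le L(g)+1/A$ yields total variation error at most $1/2$. Let $N^*(d,A,s)$ be the least $N\ge1$ such that every teacher is guaranteed by some task with $s$ hint bits and some $N$-round sampler, both of budget $A$. The two theorems give:

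**Corollary 1 (Step complexity).** *For $A\ge(12d)^{40}$ and all $s\ge0$,*
$$N^*(d,A,s)=\Theta\Big(1+\frac{d}{(s+\log A)\log A}\Big).$$

At polynomial budget, a constant number of rounds is possible exactly when the path receives $\Omega(d/\log d)$ hint bits.

## 5 Applications to Generator Matching

Let $L_{\rm gm}(f)$ be the expected Bregman divergence between the marginal generator and a network $f$. It differs from the conditional loss by a constant independent of $f$ (Holderrieth et al., 2025, Proposition 2 and its proof). Regard $\{0,1\}^d$ as a subset of $\mathbb R^d$, and let $\pi$ be the teacher of Theorem 1 with $s=0$.

**Proposition 1 (Accurate generators).** *Consider a GM model whose conditional loss takes values in $[0,M]$ and, after division by $M$, defines a task of budget $A$. Suppose a network $g$ of budget $A$ has $L_{\rm gm}(g)\le\varepsilon$. Take any $\mathbb R^d$-valued sampler that, followed by rounding to $\{0,1\}^d$, is an $N$-round sampler of budget $A$. Then some network $f$ with $L_{\rm gm}(f)\le\varepsilon+M/A$ gives*
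$$W_2\big(\operatorname{Law}(\hat z),p_\pi\big)\ge\sqrt d/21.$$

*Proof.* Apply Theorem 1 to the rounded sampler. Each incorrectly rounded coordinate contributes at least $1/4$ to $\|\hat z-z\|^2$. Hence $W_2^2\ge(1-1/A)d/400\ge d/441$. ∎

So for every design, either the marginal generator cannot be approximated within the budget, or approximating it does not suffice for fast sampling. One distribution witnesses this for all designs. The Wasserstein error has the same order as that of a constant output.

**Bounded losses.** The budget enters the round bound only through its logarithm, so any polynomial $M$ is harmless. For example, flow matching on the CondOT path with $t\le1-1/d$ and a denoiser valued in $[0,1]^d$ has $M=d^3$.

**Combining models.** Several networks can be treated as heads of one network, with their losses summed. The result therefore includes Markov superpositions, predictor-corrector schemes, and samplers that switch between probability paths.

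## 6 Related Work

**Lower bounds for a fixed corruption.** Xun and Price (2026) prove that $\widetilde\Omega(\sqrt d)$ approximate Gaussian score queries are necessary. Chen and Wang (2026) prove an $\widetilde\Omega(d)$ bound for masked diffusion. Both count total queries. Like these works, we use the freedom of an accurate network away from its training distribution.

For parallel rounds, Anari, Gao and Rubinstein (2024) prove an $\widetilde\Omega(d^{1/3})$ bound for conditional marginals and rule out parallel speedups when only prefix conditionals are available. Kou and Wang (2026) prove round lower bounds for Gaussian scores. We know of no published bound covering arbitrary probability paths.

**Parallel samplers.** Anari et al. (2025) sample in $\widetilde O(\sqrt d)$ rounds from Gaussian or any-order denoisers. This does not conflict with Theorem 1. They assume those denoisers are available, while our networks must compute their outputs from the teacher.

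**Computational limits.** Ghio et al. (2024) identify distributions with hard denoising problems. Montanari and Vu (2025) give diffusion drifts that are near-optimal among efficient ones and still generate incorrect samples. Depth arguments, as in Acuaviva et al. (2026), limit what a few network evaluations can express. Expressivity is not the obstacle here, since one evaluation can run the whole teacher.

**Techniques.** The stored set $J$ adapts presampling for random oracles (Unruh, 2007; Coretti et al., 2018). We select it by a multi-instance argument in the style of Chung et al. (2020). Theorem 2 combines sampling by hashing (Bellare, Goldreich and Petrank, 2000), sequential decoding of tree codes (Fano, 1963), and parallel verification as in speculative decoding (Leviathan et al., 2023).

## 7 Discussion

GM is scalable because its conditional path is fixed independently of the data distribution. We showed that this same property forces nearly linear sampling depth in the worst case, whichever Markov process follows the path. Corollary 1 measures how much the path must adapt to remove the obstruction.

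The result has three limits. First, networks use the teacher as a black box, and the hard teacher is polynomially larger than their own descriptions. Second, the theorem concerns what a loss guarantees, and does not claim that gradient descent finds the twin. Third, each loss term evaluates the network once. Consistency losses, adversarial losses and losses that run the teacher on generated samples are not covered.

It remains open whether $d/\log^2A$ rounds are attainable with a loss that never consults the teacher.

## Appendix A: Proof of Theorem 1

### A.1 Setup and definitions

The hypotheses imply $A\ge d\ge400\log^2A$, and hence $\log A\ge16$. Consequently,
$$19\log A\le \frac d{21\log A}\le T\le \frac A{300},\qquad bT\ge0.99d,\qquad Nw\le T/2.$$

Each test run needs at most $Aw$ replays. The twin therefore executes $g$ at most $TR(1+Aw)+1\le A^6$ times and reads at most $A^8$ labels.

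**Small labelings.** Identify the nodes with distinct elements of $\mathbb F_{2^d}$. Draw a uniformly random polynomial of degree less than $A^{14}$ over this field. The first bit of its value at a node decides whether the node is free. If it is forced, the next $b$ bits give its label.

Call this law on labelings $\mathcal H$. Any $A^{14}$ labels are independent under $\mathcal H$. A procedure that reads at most that many labels, even adaptively, thus has the same law as with fully independent labels.

We will choose $\omega$ from $\mathcal H$. We draw the fake labelings in $\xi$ independently from $\mathcal H$, and we always have $|J|\le A^{14}$. This gives the size bounds for the teacher and the twin.

**Typical strings.** Call a node *deep* if its depth exceeds $T/2$. Call a $d$-bit string *typical* if it has positive probability under $p_\pi$ and at least $T/8$ of its deep prefix nodes are forced.

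Along a sample, averaged over $\omega$, nodes are forced according to independent fair coins. A sample has between $T/2-1$ and $T/2$ deep nodes. Hoeffding's inequality gives
$$\mathbb E_\omega\,p_\pi(\text{not typical})\le e^{-T/17}\le A^{-3/2}.\tag{1}$$

Until the last step of the proof, fix a task, a sampler and a network $g$.

### A.2 The twin preserves the loss

**Lemma 1.** *Fix $J$ and all labels in its branches. Draw the other labels independently, and draw $\xi$ independently of them. Then*
$$\mathbb E\,[L(f_{J,\xi})-L(g)]\le3A^{-2}.$$

*Proof.* The loss evaluates the twin once, on an input independent of $\xi$. We may therefore treat the fake labels as fully independent.

The first letters of the batch are uniform and independent of $\omega$. They are distinct and outside $J$ except with probability at most $(m^2+m|J|)/q\le A^{-2}$. Condition on such first letters.

Call a node a *data node* if it is a prefix of a string in $Z$. Let $r$ record which data nodes are free. The letter following a data node is uniform whether that node is free or forced. Hence, given $(Z,\rho)$:

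- The entries of $r$ are independent fair coins.
- The labels of non-data nodes outside $J$ are independent, have their original law, and are independent of $r$.

Both $\pi[Z]$ and $x$ are functions of $(Z,\rho,r)$. Say that an $h$-run *hits* if it visits a data node of depth $h+1$.

**Step 1: a hit almost always produces a confirmation.** Fix $h\in[w,T-2]$, a test run at level $h$, and a string of the batch. Let $u_j$ be the prefix of that string of depth $j$.

For now, fix a value $c$ of the hint and use the input $K(Z,\rho,c)$, which does not depend on $r$. Condition on everything except the coins $r_j$ of the nodes $u_j$ with $h-w<j\le h$.

Let $E_j$ be the event that the replay at $u_j$ visits $u_{j+1}$. This replay ignores $r_j$. It also cannot read the label of $u_{j'}$, for $j'>j$, without visiting $u_{j+1}$. So $E_j$ is determined by the coins $r_{j'}$ with $j'<j$.

Suppose the run visits $u_{h+1}$ and confirms nothing. Then it visits every $u_j$ with $j\le h+1$. If $u_j$ is free, its replay is the run itself, so $E_j$ holds. If $u_j$ is forced, then $E_j$ fails, since otherwise $u_j$ would be confirmed. Thus
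$$u_j\text{ is free}\iff E_j\qquad\text{for all }h-w<j\le h.$$
By induction on $j$, exactly one of the $2^w$ coin sequences satisfies this.

A union bound over the $m$ strings and the $2^s$ hints now gives, for the actual input,
$$\mathbb P[\text{the run hits and confirms nothing}]\le m2^{s-w}\le A^{-6}.\tag{2}$$

**Step 2: coupling.** Generate the test runs at all levels, including those that Algorithm 1 does not reach. Let $\mathcal F_h$ be generated by $Z,\rho,r$, the true labels at depths at most $h$, and the fake labelings of the test runs at levels at most $h$. Then $\{h^*=h\}\in\mathcal F_h$.

Let $p_h$ be the probability that an $h$-run with a fresh fake labeling hits, given $Z,\rho,r$ and the true labels at depths at most $h$. Note that $p_{T-1}=0$.

Given $\mathcal F_h$, compare such a run with the execution of $g$ on the true labels. The two labelings agree at depths at most $h$ and in the branches of $J$. On the remaining non-data nodes, both consist of independent labels with the original law. We can therefore couple the executions to agree unless the $h$-run hits. Their conditional expected losses differ by at most $p_h$.

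The final run of the twin uses a fresh fake labeling. So it remains to bound $\mathbb E\,p_{h^*}$.

If $h^*=h\le T-2$, then either no test run at level $h$ hits, or one hits without confirming. Given the variables defining $p_h$, these runs hit independently with probability $p_h$. By (2),
$$\mathbb E\,p_{h^*}\le\sum_{h=w}^{T-2}\Big(\mathbb E\big[p_h(1-p_h)^R\big]+RA^{-6}\Big)\le\frac TR+TRA^{-6}\le2A^{-2}.$$
Adding the probability of the event excluded at the start proves the lemma. ∎

### A.3 The sampler advances slowly

Let $\sigma(\omega,J,\xi)$ be the probability that the sampler, using $f_{J,\xi}$, outputs a string within distance $d/100$ of a typical string whose branch is outside $J$. We bound $\sigma$ by a statistic that reads few labels.

**Lemma 2.** *For every $J$ and $\xi$, there is a randomized procedure that reads at most $A^{10}$ true labels and returns $S\ge0$ such that:*

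1. *$\mathbb E[S\mid\omega]\ge\sigma(\omega,J,\xi)$ for every $\omega$.*
2. *If the labels in the branches of $J$ are fixed and the others are drawn independently, then $\mathbb ES\le A^{-12}$.*

*Proof.* Run a *capped* version of the sampler, in which the twin uses $\min(h^*,iw)$ in place of $h^*$ during round $i$. Let $\tilde z$ be its output. Outside $J$, the inputs of round $i$ depend only on labels at depths at most $(i-1)w$. Likewise, $\tilde z$ depends only on depths at most $Nw\le T/2$.

Let $F$ be the event that, for some round $i$ and some input of that round, a test run at level $iw$ confirms a node. If $F$ does not occur, the cap changes nothing and $\tilde z=\hat z$.

Let $V\le2^{0.09d}$ be the size of a Hamming ball of radius $d/100$. Draw $y$ uniformly from this ball around $\tilde z$, and set
$$S=\mathbf 1_F+V\cdot\mathbf 1[y\text{ is typical and its branch is outside }J].$$
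Computing $S$ reads at most $NA\cdot A^8+T\le A^{10}$ labels. Averaged over $y$, the second term counts the typical strings outside $J$ in the ball. This proves the first claim.

For the second claim, fix an input slot of round $i$ and a test run at level $iw$. Let $u$ be a node outside $J$ with depth in $((i-1)w,iw]$. Condition on the sampler's randomness and on all labels except $\omega(u)$. This determines the input, whether the run visits $u$, and the replay at $u$.

The replay visits at most $A$ children of $u$. Therefore
$$\mathbb P[\text{the run confirms }u]\le\frac A{2q}\,\mathbb P[\text{the run visits }u].$$
The run visits at most $Aw$ nodes at these depths. Summing over rounds, inputs and test runs gives
$$\mathbb P[F]\le NA\cdot R\cdot Aw\cdot\frac A{2q}\le A^{-13}.$$

Finally, $y$ is independent of the deep labels outside $J$. Suppose its branch is outside $J$. Each of its deep prefix nodes is then, independently, free with probability $1/2$ and forced to the next letter of $y$ with probability $1/(2q)$. Summing over the possible sets of forced nodes shows that $y$ is typical with probability at most $q^{-T/8}\le2^{-0.12d}$. Hence
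$$\mathbb ES\le A^{-13}+2^{-0.03d}\le A^{-12}.\qquad∎$$

### A.4 One teacher for all designs

Write $\Delta(\omega,J,\xi)=L(f_{J,\xi})-L(g)$. Call $\omega$ *bad* for the fixed task, sampler and network if
$$\mathbb E_\xi[\Delta+4A\sigma]>1/A\qquad\text{for every }J\text{ with }|J|\le A^{14}.$$
We claim that
$$\mathbb P_{\omega\sim\mathcal H}[\omega\text{ is bad}]\le e^{-4A}.\tag{3}$$

Perform $k=20A^2$ trials with the same $\omega$. Let $J_i$ be the set of branches in which a true label was read before trial $i$. In trial $i$:

1. Draw a fresh $\xi$, batch and task seed.
2. Let $D_i$ be the loss of $f_{J_i,\xi}$ minus the loss of $g$ on this example.
3. Obtain $S_i$ from Lemma 2, and put $Y_i=2+D_i+4AS_i\ge1$.

Each trial reads at most $A^{11}$ true labels. The whole experiment reads at most $A^{14}$, so $|J_i|\le A^{14}$ throughout. Moreover, $\mathbb E\prod_iY_i$ is the same under $\mathcal H$ as under independent labels.

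Take the labels to be independent. Condition on the earlier trials and on all labels in the branches of $J_i$. The other branches have not been read, so their labels retain their original law. Lemmas 1 and 2 bound the conditional mean of $Y_i$ by
$$2+3A^{-2}+4A^{-11}\le2+\frac1{2A}.$$

On the other hand, given a bad $\omega$ and the earlier trials, the conditional mean of $Y_i$ is at least $2+1/A$. Thus
$$\mathbb P_{\mathcal H}[\text{bad}]\Big(2+\frac1A\Big)^k\le\mathbb E\prod_{i=1}^kY_i\le\Big(2+\frac1{2A}\Big)^k.$$
The ratio of the two bases is $1-1/(4A+2)\le e^{-1/(5A)}$, which proves (3).

There are at most $2^{3A+3}$ triples of a task, a sampler and a network. By (3), the probability that $\omega$ is bad for some triple is below $1/2$. By (1) and Markov's inequality, the probability that $p_\pi(\text{not typical})>1/(4A)$ is also below $1/2$. Fix an $\omega$ in the support of $\mathcal H$ for which neither happens.

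For every triple there are now $J$ and $\xi$ with $\Delta+4A\sigma\le1/A$. Since $\sigma\ge0$ and $\Delta\ge-1$, this gives $\Delta\le1/A$ and $\sigma\le1/(2A)$. Take $f=f_{J,\xi}$.

A data point is typical and has its branch outside $J$, except with probability at most $1/(4A)+|J|/q$. Under any coupling, therefore,
$$\mathbb P[\operatorname{dist}(\hat z,z)\le d/100]\le\sigma+\frac1{4A}+\frac{|J|}q\le\frac1A.$$
This proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

### B.1 Hashing a block

Set
$$B=\Big\lfloor\frac{\log A}{20}\Big\rfloor,\qquad n=\min\{B+\lfloor s/2\rfloor,\ \lceil d/B\rceil\}.$$
Then $A\ge2^{20B}$, $2^B\ge72d^2$ and $n\le d$. Pad the data with known zeros and split it into *blocks*, each made of $n$ *chunks* of $B$ bits.

Fix a prefix $v$ of positive probability that ends at a block boundary. Let $P$ be the conditional law of the next block. For a word $u$ of at most $n$ chunks, let $P(u)$ be the probability that the block begins with $u$, and let $u_{\le j}$ denote its first $j$ chunks. When $P(u)>0$, define
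$$\kappa(u)=\Big\lceil\frac{-\log P(u)}B\Big\rceil,\qquad\text{so that}\qquad 2^{-B\kappa(u)}\le P(u)<2^{-B(\kappa(u)-1)}.\tag{4}$$

Call $u$ *regular* if $P(u)>0$ and $\kappa(u)\le n+1$. Irregular blocks have total probability at most $2^{nB}2^{-(n+1)B}=2^{-B}$.

The *profile* of a regular block $y$ is the nondecreasing sequence $(\kappa(y_{\le j}))_{j=1}^n$. There are at most $\binom{2n+1}n\le4^n$ profiles, so a profile has a code of $2n\le s+2B$ bits.

Let $H=(H_1,\dots,H_n)$ consist of independent uniformly random affine maps
$$H_j:\mathbb F_2^{jB}\to\mathbb F_2^{(n+4)B}.$$
The $j$-th *segment* of a regular word $u$ is the set of positions in $(B\kappa(u_{\le j-1}),\,B\kappa(u_{\le j})]$. For $j=n$, extend it by the next $3B$ positions.

Given $\beta\in\{0,1\}^{(n+4)B}$, say that $u$ *matches* $(H,\beta)$ if $u$ is regular and, for each of its chunks $j$, the strings $\beta$ and $H_j(u_{\le j})$ agree on the $j$-th segment. For every $H$, a regular block $y$ matches a uniform $\beta$ with probability
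$$2^{-B(\kappa(y)+3)}.\tag{5}$$

**Lemma 3.** *There is a decoder making at most $A$ teacher calls with the following property. Let $y$ be a regular block. Draw $H$, and draw $\beta$ uniformly subject to $y$ matching. Then the decoder recovers $y$ from $(v,H,\beta)$ with probability at least $1-2^{-B}$.*

*Proof.* The decoder starts with the empty word and repeatedly extends every matching word by one chunk. Examining all extensions of a word costs at most $2^B$ calls. It returns a complete matching block, and gives up if it would exceed $A$ calls.

Suppose a regular word $u$ first differs from $y$ in chunk $j+1$. By pairwise independence of random affine maps, the values $H_i(u_{\le i})$ for $i>j$ are uniform, mutually independent, and independent of $\beta$. If $u$ has fewer than $n$ chunks, (4) gives
$$\mathbb P[u\text{ matches}]=2^{-B(\kappa(u)-\kappa(y_{\le j}))}\le2^B\frac{P(u)}{P(y_{\le j})}.$$
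For a complete block there is an additional factor $2^{-3B}$.

Sum over $u$ and $j$. At each length, the expected number of false matches is at most $n2^B$. The expected number of complete false matches is at most $n2^{-2B}$.

The unrestricted search therefore makes at most $2n^22^{2B}$ calls in expectation. By Markov's inequality, the decoder fails with probability at most $n2^{-2B}+2n^22^{2B}/A\le2^{-B}$. ∎

### B.2 The task

The task draws one data point $z$ and poses one of two problems, each with probability $1/2$.

**Next-bit problem.** Choose $i\in\{1,\dots,d\}$ uniformly. The input is $z_{<i}$. The loss is 0 if the output equals $\pi(z_{<i})$, and 1 otherwise.

**Block problem.** Choose a block $y$ of $z$ uniformly, and let $v$ be the preceding prefix. If $y$ is regular, the hint contains the first $\min(s,2n)$ bits of the code of its profile. The corruption guesses the remaining bits uniformly. It is correct with probability
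$$\gamma=2^{-\max(2n-s,0)}\ge2^{-2B}.$$
Using the guessed profile, it draws $(H,\beta)$ as in Lemma 3 and presents $(v,H,\beta)$. If the guess is not a valid code, it presents an arbitrary input. The loss is 1 exactly when $y$ is regular, the guess is correct, and the output differs from $y$. This can be checked from $z$, the seed and $\pi[z]$.

Let $g$ answer the first problem with one teacher call and the second with the decoder of Lemma 3. Then $L(g)\le\gamma2^{-B}/2$.

Now let $L(f)\le L(g)+1/A$. Since $2/(\gamma A)\le2^{-B}$, each of the following is at most $2\cdot2^{-B}$:

- The error probability of $f$ on the next-bit problem.
- The probability, for a uniformly chosen block hashed with its correct profile, that the block is regular and $f$ fails to recover it.

### B.3 The sampler

Suppose the sampler has generated $v$. The next-bit outputs of $f$, with values outside $[0,1]$ replaced by $1/2$, define a law $\hat P$ on the next block. The sampler defines $\hat\kappa$, regularity and matching using $\hat P$.

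In the first round, it draws $2^{5B}$ independent uniform pairs $(H,\beta)$ and obtains the candidates $y=f(v,H,\beta)$. In the second round, it evaluates the next-bit outputs along every candidate. Each round uses at most $d2^{5B}\le A$ evaluations.

A candidate that matches its own pair is accepted with probability $\hat P(y)2^{B(\hat\kappa(y)-1)}$, which is at most 1 by (4). The sampler appends the first accepted candidate, or an arbitrary block if there is none. It uses $2\lceil d/(nB)\rceil$ rounds in total, which is the stated order.

Let $\alpha(y)$ be the probability that $f$ returns $y$, given that $y$ matches the pair. Put $\alpha(y)=0$ for irregular $y$. By (5), one trial produces and accepts $y$ with probability
$$2^{-4B}\hat P(y)\alpha(y).\tag{6}$$

Call $y$ *clean* if all next-bit outputs along this block are exact. For clean $y$, the laws $\hat P$ and $P$ agree on every prefix of $y$. If $y$ is also regular, $\alpha(y)$ is its recovery probability in the block problem. Define
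$$\eta(v)=1-\sum_{y\text{ clean}}P(y)\alpha(y).$$

By (6), a trial is accepted with probability between $2^{-4B}(1-\eta(v))$ and $2^{-4B}$. Given that some trial is accepted, each clean $y$ is thus appended with probability at least $P(y)\alpha(y)$. The overlap between the law of the appended block and $P$ is therefore at least
$$(1-\eta(v))\Big(1-e^{-2^B(1-\eta(v))}\Big)\ge1-\eta(v)-2^{-B}.$$

Couple the sampler with a true data point, block by block. The total variation error is at most the sum over blocks of $\mathbb E\,\eta(v)+2^{-B}$, where $v$ is a prefix of the true data point.

There are at most $d$ blocks. By Section B.2, next-bit errors and recovery errors each contribute at most $2d2^{-B}$ to this sum. Irregular blocks contribute at most $d2^{-B}$, as do the additive terms $2^{-B}$. The total error is at most
$$6d\,2^{-B}\le12d\,A^{-1/20}\le A^{-1/40}.$$
This proves Theorem 2. ∎
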